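\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Ares}{A_{\mathrm{res}}}
\newcommand{\thetaw}{\theta_w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\setlist[enumerate]{leftmargin=2.2em,label=\upshape(\roman*)}

\title{How Many Heads Can the Data Demand?\\
A Staircase Law for the Eigenvalues of a Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Incremental Transformer (INCRT) adds attention heads until a
residual matrix has no eigenvalue above a threshold.
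That matrix is a projection of the commutator of the token Gram matrix
with the antisymmetric part of the attention weights, called the motor.
This paper asks how many heads such a commutator can call for, given
the data and the norm of the motor.

The answer rests on an inequality for Hermitian $d\times d$ matrices:
\[
  \lambda_k\bigl(i[C,Y]\bigr)\le
  \frac{\spr(C)\,\spr(Y)}{2\,\mu_{\lceil k/(d-k)\rceil}},
  \qquad 1\le k<d .
\]
Here $\spr$ is the diameter of the spectrum, and $\mu_N$ is the least
norm of a Hilbert matrix $\bigl(1/(x_j-x_l)\bigr)_{j\ne l}$ on $N+1$
nodes in $[0,1]$.
Equality is attained for every $d$ and $k$.
The constants satisfy $\mu_1=1$, $\mu_2=3$ and
$\mu_N=\pi N-(\frac1{2\pi}+o(1))\log^2N$.
As the motor grows, the largest possible head count therefore jumps
through the values $0$, $\lfloor d/2\rfloor$, $\lfloor 2d/3\rfloor$,
$\lfloor 3d/4\rfloor,\dots$ and takes no others.

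For prescribed data, the motor norm needed to produce $k$ heads is
determined within a factor $\pi$ for all $k$, and exactly for
$k\le d/2$ and for $k=d-1$.
In the last case the optimal motor is unique up to signs and is a
Calogero--Moser matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

INCRT \cite{incrt} turns the choice of the number of attention heads
into an eigenvalue count.
It combines the token Gram matrix $C$ with the antisymmetric motor $M$
of the attention layer, and assigns a head to each direction in which
the symmetric matrix $\sym(CM)$ exceeds a threshold.
The architectures that the method can produce are thus limited by the
spectra that $\sym(CM)$ can have.

The limitation comes from the identity $\sym(CM)=\frac12(CM-MC)$.
A commutator has trace zero, so its positive eigenvalues must be
balanced by negative ones.
Up to half of the directions can be made positive by pairing each with
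a negative partner.
Beyond that point several positive directions must share one negative
direction, and it is not evident how large a motor this takes.

The existing head-count bound \cite{incrt} is expressed through
quantities measured on the residual matrix itself and makes no use of
the commutator structure.
The question studied here comes before any such measurement:
\emph{given only the data and the norm of the motor, how many heads can
the growth criterion demand?}
It turns out that sharing is expensive and that its cost is quantised.
In the extremal case, one head more than $\lfloor d/2\rfloor$ requires
a motor three times larger, and that motor then supports
$\lfloor2d/3\rfloor$ heads.

Section~\ref{sec:background} describes earlier work, and
Section~\ref{sec:setting} sets up the problem.
The results are stated in Section~\ref{sec:theory}, illustrated in
Section~\ref{sec:examples} and discussed in
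Section~\ref{sec:discussion}.

\paragraph{Contributions.}
There are two main results.
Theorem~\ref{thm:capacity} (head capacity) bounds from both sides the
number of heads that a given data set can demand.
Theorem~\ref{thm:stair} (staircase law) gives the exact worst case over
data sets, which amounts to the best constant for each individual
eigenvalue of a commutator of Hermitian matrices.
They are supported by (C1)~an inequality that tests a commutator
against sums of Poisson kernels (Theorem~\ref{thm:phase});
(C2)~a duality between those sums and Hilbert matrices
(Theorem~\ref{thm:dual}); and (C3)~the two-term asymptotics of the
sharp constants (Theorem~\ref{thm:asym}).

\section{Background and Related Work}
\label{sec:background}

\subsection{Head-Count Laws}

In \cite{incrt} the head count is related to
$\kappa_T^2\log(\Gamma^{(0)}_{\mathrm{res}}/\thetaw)$, where $\thetaw$
is the growth threshold, $\Gamma^{(0)}_{\mathrm{res}}$ is the Frobenius
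norm of the initial residual, and $\kappa_T$ is the ratio of that norm
to the least energy captured by a head.
The growth mechanism has been combined with prototype layers
\cite{ddcl}, and the bound has been transferred to adaptive control
\cite{temporal}.
Only the definitions of \cite{incrt} are used below, and none of its
theorems.

\subsection{Commutator Inequalities}

For Hermitian $C$ and $Y$ the sharp norm bound is
$\norm{[C,Y]}\le\frac12\spr(C)\spr(Y)$ \cite{kittaneh,wangdu}.
Massey, Stojanoff and Z\'arate \cite[Thm.~4.4]{msz} extended it to a
weak majorisation, which controls sums of the largest eigenvalues; see
also \cite{zadehsra}.
In terms of the two spreads, these results and the vanishing of the
trace give
\begin{equation}\label{eq:old}
  \lambda_k\bigl(i[C,Y]\bigr)\le
  \tfrac12\spr(C)\spr(Y)\,\min\Bigl\{1,\frac{d-k}{k}\Bigr\}.
\end{equation}
This is sharp for $k\le d/2$.
Theorem~\ref{thm:stair} improves it strictly for every $d/2<k<d$, a
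range in which the best constant does not appear to have been known.
The improvement factor approaches $3$ just above $k=d/2$ and approaches
$\pi$ as $k/d\to1$.

The constant $\pi$ has a precedent in infinite dimension, where
$i[C,Y]$ can be positive.
It occurs in Putnam's inequality \cite{putnam} and in the Berger--Shaw
theorem \cite{bergershaw}, which gives
$\operatorname{tr}i[C,Y]\le m\spr(C)\spr(Y)/(2\pi)$ when
$i[C,Y]\succeq0$ and $C+iY$ is $m$-multicyclic.
These theorems say nothing about matrices, for which a positive
commutator is zero.
The staircase law is a finite-dimensional counterpart, with $d-k$ in
the role of $m$.

\subsection{Hilbert Matrices and Poisson Sums}

For distinct real nodes $x=(x_0,\dots,x_N)$, let $H(x)$ be the
skew-symmetric matrix with off-diagonal entries $1/(x_j-x_l)$.
Montgomery and Vaughan \cite{mv} proved
\begin{equation}\label{eq:mv}
  \norm{H(x)}\le\frac{\pi}{\min_{j\ne l}|x_j-x_l|}.
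\end{equation}
Their proof uses identities for the eigenvectors of $H(x)$.
Preissmann and L\'ev\^eque \cite{pl} developed such identities further
and studied the norm for equally spaced nodes.
The present problem calls for a bound in the opposite direction, valid
for all nodes in a given interval.

With $D=\diag(x)$ and $\one$ the all-ones vector,
\begin{equation}\label{eq:cm}
  [D,H(x)]=\one\one^\top-I .
\end{equation}
This is the defining relation of the Calogero--Moser system
\cite{moser,kks}.
The auxiliary complex points used in Appendix~\ref{app:dual} are of the
kind known there as dual particles \cite{abw}.
The test vectors in Appendix~\ref{app:phase} come from the
Takenaka--Malmquist rational basis \cite{takenaka}.
A sum of Poisson kernels is, up to a factor, the group delay of an
all-pass filter, and equal-ripple delay is a classical design goal
\cite{ulbrich}.
Table~\ref{tab:status} separates what is borrowed from what is proved
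here.

\begin{table}[t]
\centering\small
\caption{Origin of the ingredients and results.}
\label{tab:status}
\begin{tabular}{lll}
\toprule
Component & Status & Source\\
\midrule
Residual matrix and growth criterion & Inherited & \cite{incrt}\\
Relations \eqref{eq:mv} and \eqref{eq:cm} & Inherited & \cite{mv,moser,kks}\\
Sharp constant for $k\le d/2$ & Inherited & \cite{kittaneh,wangdu}\\
Upper bound $\Lambda_k\le\delta_{d-k}$ & Inherited & follows from \cite{fanhoffman}\\
Poisson test and Hilbert--Poisson duality & New & Thms.~\ref{thm:phase}, \ref{thm:dual}\\
Two-sided capacity law, optimal motor & New & Thm.~\ref{thm:capacity}\\
Sharp constants for $k>d/2$, asymptotics & New & Thms.~\ref{thm:stair}, \ref{thm:asym}\\
\bottomrule
\end{tabular}
\end{table}

\section{The Head-Capacity Problem}
\label{sec:setting}

\subsection{Notation}

The model dimension is $d\ge2$, and $\norm{\cdot}$ is the Euclidean or
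operator norm.
A Hermitian matrix $B$ has eigenvalues
$\lambda_1(B)\ge\dots\ge\lambda_d(B)$ and spread
$\spr(B)=\lambda_1(B)-\lambda_d(B)$.
For a token matrix $X$, the Gram matrix is $C=X^\top X$.
Its eigenvalues in \emph{increasing} order are $c_1\le\dots\le c_d$, and
\[
  \delta_m=\min_{1\le j\le d-m}(c_{j+m}-c_j)
\]
is the length of the shortest interval containing $m+1$ of them.

The mean motor of the layer is a real skew-symmetric matrix
$M\in\so(d)$.
If $P_\perp$ is the orthogonal projector that removes the captured
directions, the residual matrix of \cite{incrt} is
\[
  \Ares=P_\perp AP_\perp,\qquad A=\sym(CM)=\tfrac12[C,M].
\]
Statements about Hermitian pairs apply to motors through $Y=-iM$, for
which $i[C,Y]=[C,M]$ and $\spr(Y)=2\norm M$.

\subsection{Head Count and Capacity}

For a threshold $\thetaw>0$, the \emph{head count} of $(C,M)$ is
\[
  K(C,M)=\#\{j:\lambda_j(A)>\thetaw\}.
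\]
By the Courant--Fischer theorem, this is the least number of captured
directions for which the stopping condition
$\lambda_{\max}(\Ares)\le\thetaw$ can hold.
It is also the number of heads born, the seed head apart, when $C$ and
$M$ are held fixed and each birth deflates a dominant eigenvector.

The \emph{capacity} of the data at level $k$, for $1\le k<d$, is
\[
  \Lambda_k(C)=\max\bigl\{\lambda_k([C,M]):M\in\so(d),\ \norm M\le1\bigr\}.
\]
Some motor of norm at most $\sigma$ produces $k$ or more heads if and
only if $\sigma\Lambda_k(C)>2\thetaw$.
The value $K=d$ never occurs, because $\operatorname{tr}A=0$.

\subsection{The Interleaved Motor}
\label{sec:motor}

All lower bounds come from one construction.
Let $m=d-k$ and suppose $\delta_m>0$.
In an orthonormal eigenbasis of $C$, set
\begin{equation}\label{eq:motor}
  M^{(m)}_{jl}=
  \begin{cases}
    1/(c_l-c_j)&\text{if } j\ne l \text{ and } j\equiv l \pmod m,\\
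    0&\text{otherwise.}
  \end{cases}
\end{equation}
This motor has one block for each of the $m$ residue classes, and each
block is the negative of a Hilbert matrix.
By \eqref{eq:cm}, each block of $[C,M^{(m)}]$ equals $I-\one\one^\top$,
which has one non-positive eigenvalue and all others equal to $1$.
Hence
\begin{equation}\label{eq:motorvalue}
  \lambda_k\bigl([C,M^{(m)}]\bigr)=1 .
\end{equation}

\section{Theoretical Foundations}
\label{sec:theory}

The argument starts from a family of upper bounds
(Theorem~\ref{thm:phase}) and shows that a suitable member of the
family matches a Hilbert matrix exactly (Theorem~\ref{thm:dual}).
The two head-count laws follow.
The proofs are collected in Appendices~\ref{app:proofs}
and~\ref{app:asym}.

\subsection{The Poisson Test}

A \emph{Poisson sum of order $N$} is a function
\[
  p(t)=\sum_{j=1}^N\frac{y_j}{(t-a_j)^2+y_j^2}
      =\sum_{j=1}^N\im\frac1{t-\zeta_j},
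  \qquad \zeta_j=a_j+iy_j,\quad y_j>0,
\]
of the real variable $t$.
The points $\zeta_j$ need not be distinct.
For $a\in\R$ and $s>0$, the rescaled function $s^{-1}p((t-a)/s)$ is
again a Poisson sum of order $N$.

\begin{theorem}[Poisson test]
\label{thm:phase}
Let $C$ and $Y$ be Hermitian $d\times d$ matrices, and let $m,N\ge1$
satisfy $mN<d$.
For every Poisson sum $p$ of order $N$,
\[
  2\,\lambda_{d-m}\bigl(i[C,Y]\bigr)\;\lambda_{mN+1}\bigl(p(C)\bigr)
  \le\spr(Y).
\]
\end{theorem}

The mechanism is a sequence of $N$ unitary steps.
A unit vector can be chosen so that every step avoids the $m$ lowest
directions of the commutator.
Each step then raises the expectation of $Y$, and the total rise cannot
exceed $\spr(Y)$.

\subsection{Hilbert--Poisson Duality}

For $N\ge1$ define
\[
  \mu_N=\min\bigl\{\norm{H(x)}:0\le x_0<\dots<x_N\le1\bigr\}.
\]

\begin{theorem}[Hilbert--Poisson duality]
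\label{thm:dual}
Let $p$ range over the Poisson sums of order $N$.
\begin{enumerate}
\item For any distinct nodes $x_0,\dots,x_N$,
  $\norm{H(x)}=\max_p\min_jp(x_j)$.
  Some maximiser takes the value $\norm{H(x)}$ at every node.
\item $\mu_N=\max_p\min_{0\le t\le1}p(t)$.
\item The sequence $\mu_N$ satisfies $\mu_{N+N'}\ge\mu_N+\mu_{N'}$ and
  $\mu_N<\pi N$. Its first terms are
  \[
    \mu_1=1,\qquad\mu_2=3,\qquad
    \mu_3=\min_{0<s<1}\sqrt{\frac{16}{(1-s)^2}+\frac1s}\approx5.364 .
  \]
\end{enumerate}
\end{theorem}

A Hilbert matrix supplies a motor, and a Poisson sum supplies an
obstruction to all motors.
The theorem says that there is no gap between the two.
By (iii), $\mu_N$ is strictly increasing and $\mu_N\ge N+1$ for
$N\ge2$.

\subsection{Head Capacity of a Given Data Set}

\begin{theorem}[Head capacity]
\label{thm:capacity}
Let $1\le k<d$ and $m=d-k$.
\begin{enumerate}
\item For every Gram matrix $C$,
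  \[
    \frac{\delta_m}{\pi}\;\le\;\Lambda_k(C)\;\le\;
    \min_{N\ge1,\;mN<d}\frac{\delta_{mN}}{\mu_N}\;\le\;\delta_m .
  \]
\item If $k\le d/2$, then $\Lambda_k(C)=\delta_m$.
\item If $C$ has distinct eigenvalues $c=(c_1,\dots,c_d)$, then
  $\Lambda_{d-1}(C)=1/\norm{H(c)}$.
  In an orthonormal eigenbasis of $C$, the maximising motors are
  exactly
  \[
    M_{jl}=\frac1{\norm{H(c)}}\,
    \frac{\epsilon_j\epsilon_l}{c_l-c_j}\quad(j\ne l),
    \qquad\epsilon\in\{\pm1\}^d .
  \]
\end{enumerate}
\end{theorem}

Neither of the outer constants in (i) can be improved.
The upper one is attained by (ii).
For the lower one, take $c_j=j$ and $m=1$: then $\delta_1=1$, while
$\Lambda_{d-1}\le(d-1)/\mu_{d-1}$, which tends to $1/\pi$ by
Theorem~\ref{thm:asym} below.

\begin{corollary}[Head count from the data spectrum]
\label{cor:count}
Let $\nu(t)$ be the largest number of eigenvalues of $C$, counted with
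multiplicity, in a closed interval of length $t$. For every $\sigma>0$,
\[
  d-\nu(2\pi\thetaw/\sigma)\;\le\;\max_{\norm M\le\sigma}K(C,M)
  \;\le\;d-\nu(2\thetaw/\sigma).
\]
The upper bound is attained whenever it is at most $d/2$.
\end{corollary}

The relevant statistic of the data is therefore the number of
eigenvalues lying outside the densest cluster of the spectrum.
It is unchanged by $C\mapsto C+tI$ and vanishes for whitened data, so
it measures anisotropy and can be small even when $C$ has full rank.

\subsection{The Staircase Law}

\begin{theorem}[Staircase law]
\label{thm:stair}
Let $1\le k<d$ and $N=\lceil k/(d-k)\rceil$.
All Hermitian $d\times d$ matrices $C,Y$ satisfy
\begin{equation}\label{eq:stair}
  \lambda_k\bigl(i[C,Y]\bigr)\le\frac{\spr(C)\spr(Y)}{2\mu_N}.
\end{equation}
Equality holds, with both sides positive, for some real $C\succeq0$ and
some $Y=-iM$ with $M\in\so(d)$.

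Consequently, among all pairs $(C,M)$ whose gain
$\spr(C)\norm M/(2\thetaw)$ is at most $g$, the largest head count is
\begin{equation}\label{eq:kmax}
  K_{\max}(d,g)=\Bigl\lfloor\frac{n(g)}{n(g)+1}\,d\Bigr\rfloor,
  \qquad n(g)=\#\{j\ge1:\mu_j<g\}.
\end{equation}
\end{theorem}

The critical gains $\mu_N$ do not depend on the dimension.
The reason for the ceiling in the definition of $N$ is visible in the
interleaved motor: when $k$ positive directions are divided among
$d-k$ negative ones, some negative direction receives at least $N$ of
them.
The theorem shows that no motor, whether block diagonal or not, can
spread this load more cheaply.

\begin{theorem}[Asymptotics of the critical gains]
\label{thm:asym}
As $N\to\infty$,
\[
  \mu_N=\pi N-\Bigl(\frac1{2\pi}+o(1)\Bigr)\log^2N .
\]
\end{theorem}

By \eqref{eq:kmax}, at large gain $g$ a fraction at least
$(\pi-o(1))/g$ of the directions never needs a head, and the constant
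$\pi$ is optimal.
Theorem~\ref{thm:asym} is also a converse to \eqref{eq:mv}.
That inequality gives $\norm{H(x)}\le\pi N$ for $N+1$ equally spaced
nodes spanning $[0,1]$.
The best placement of the nodes lowers this figure by
$(1+o(1))\log^2N/(2\pi)$ and no more.

\section{Worked Examples}
\label{sec:examples}

The figures in this section are consequences of the theorems and do not
come from training runs.

\subsection{The First Step Beyond One Half}

For $d=3$, take
\[
  C=\diag\bigl(0,\tfrac12,1\bigr),\qquad
  M=\begin{pmatrix}0&2&1\\-2&0&2\\-1&-2&0\end{pmatrix}.
\]
Then $[C,M]=I-\one\one^\top$ has eigenvalues $1,1,-2$, and $\norm M=3$.
Inequality \eqref{eq:old} would allow $\lambda_2([C,M])\ge1$ with
$\spr(C)\norm M=2$.
Theorem~\ref{thm:stair} shows that $3$ is necessary.

\subsection{Model Dimension 256}

Table~\ref{tab:stair} evaluates \eqref{eq:kmax} at the dimension used in
\cite{incrt}.
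The last column is the bound that \eqref{eq:old} gives at the upper end
of each range.
As soon as $g$ exceeds $\mu_3$, the maximum jumps to $192$.

\begin{table}[h]
\centering\small
\caption{Largest possible head count for $d=256$.}
\label{tab:stair}
\begin{tabular}{lcc}
\toprule
Gain & Exact maximum & Bound from \eqref{eq:old}\\
\midrule
$0<g\le1$ & $0$ & $0$\\
$1<g\le3$ & $128$ & $191$\\
$3<g\le\mu_3\approx5.364$ & $170$ & $215$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

Corollary~\ref{cor:count} gives a head budget that can be computed from
the eigenvalues of the Gram matrix and a norm bound on the motor,
before the motor is known.
It also shows that the head count is not a property of the data alone.
For the same data and the same norm bound, the count is $0$ for any
motor that commutes with $C$ and at least $d-\nu(2\pi\thetaw/\sigma)$
for a suitable interleaved motor.

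The results have three limitations.
First, $K(C,M)$ is the size of the smallest sufficient set of
directions at one instant.
It does not bound the number of births accumulated while $C$ and $M$
change.
The distinction matters: a fixed non-zero matrix satisfies
$K\thetaw^2<\norm A_F^2$, so the default threshold
$\thetaw=0.4\norm A_F$ of \cite{incrt} allows it at most six heads.
The counts of $130$ to $191$ reported there are therefore not values of
$K(C,M)$ for the initial matrix, and no claim about them is made here.
Second, the motor is the worst one of its norm, and training need not
approach it.
Third, for a general prescribed $C$ and $d/2<k<d-1$, the capacity is
determined only within a factor $\pi$.

\section{Conclusion}

Because the growth criterion of INCRT is built on a commutator, the
number of heads it can demand is controlled by the densest cluster in
the spectrum of the data.
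In the worst case this number follows an exact staircase, whose steps
are the least norms of Hilbert matrices on an interval.
The same analysis gives the best constant for every eigenvalue of a
commutator of Hermitian matrices in terms of their spreads.

Two problems are left open: an exact formula for $\Lambda_k(C)$ in the
range $d/2<k<d-1$, and the next term in the expansion of $\mu_N$.

\appendix
\section{Proofs of Main Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:phase} (Poisson Test)}
\label{app:phase}

Put $B=i[C,Y]$ and $\beta=\lambda_{d-m}(B)$.
Since $p(C)$ is positive definite, only the case $\beta>0$ needs proof.
For $v\in\mathbb C^d$, define $v_0=v$ and
\[
  w_j=(C-\zeta_j)^{-1}v_{j-1},\qquad v_j=(C-\bar\zeta_j)w_j,
  \qquad j=1,\dots,N .
\]
Each map $v_{j-1}\mapsto v_j$ is unitary and commutes with $C$.
Hence $\norm{v_N}=\norm v$ and $\norm{w_j}=\norm{(C-\zeta_j)^{-1}v}$,
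which gives
\[
  \sum_jy_j\norm{w_j}^2=v^*p(C)v .
\]
Expanding the products shows that
\[
  (C-\zeta_j)Y(C-\bar\zeta_j)-(C-\bar\zeta_j)Y(C-\zeta_j)=2y_jB ,
\]
and therefore $v_j^*Yv_j-v_{j-1}^*Yv_{j-1}=2y_j\,w_j^*Bw_j$.

Let $\mathcal S$ be the span of the first $d-m$ eigenvectors of $B$.
The requirement $w_1,\dots,w_N\in\mathcal S$ consists of $mN$
homogeneous linear conditions on $v$.
It is thus met by a unit vector $v$ in the span of the first $mN+1$
eigenvectors of $p(C)$. For this vector,
\begin{equation}\label{eq:chain}
\begin{split}
  2\beta\,\lambda_{mN+1}(p(C))
  &\le2\beta\sum_jy_j\norm{w_j}^2
  \le2\sum_jy_j\,w_j^*Bw_j\\
  &=v_N^*Yv_N-v^*Yv\le\spr(Y).
\end{split}
\end{equation}
This is the claimed inequality. \qed

\subsection{Proof of Theorem~\ref{thm:dual} (Duality)}
\label{app:dual}

\textit{Part~(i).}
Write $H=H(x)$, $D=\diag(x)$ and $\lambda=\norm H$.
By \eqref{eq:cm}, $\lambda_N([D,-H])=1$.
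Theorem~\ref{thm:phase} with $d=N+1$ and $m=1$ then gives
\begin{equation}\label{eq:weak}
  \min_jp(x_j)\le\norm{H(x)}
\end{equation}
for every Poisson sum of order $N$.
It remains to construct one that equals $\lambda$ at every node.

Every eigenvector $z$ of the Hermitian matrix $-iH$ satisfies
$z^*[D,H]z=0$.
By \eqref{eq:cm} this means $|\one^\top z|=\norm z$.
No eigenvector is orthogonal to $\one$, so all eigenvalues are simple.
The spectrum of $-iH$ is symmetric about $0$, so its largest eigenvalue
is $\lambda$.
Let $z$ be a corresponding unit eigenvector.
Then $Hz=i\lambda z$, and $G=\lambda I+iH$ satisfies
\[
  G\succeq0,\qquad Gz=0,\qquad[D,G]=i(\one\one^\top-I).
\]
The polynomial
\[
  E(t)=\sum_jz_j\prod_{l\ne j}(t-x_l)
\]
has degree exactly $N$, because $\one^\top z\ne0$.

Let $\zeta$ be a zero of $E$.
There is a vector $w$ with $(D-\zeta)w=z$ and $\one^\top w=0$.
If $\zeta$ is not a node, take $w=(D-\zeta)^{-1}z$.
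If $\zeta=x_j$, then $z_j=0$, so the first equation is solvable and
leaves $w_j$ free to satisfy the second.
Using $Dw=\zeta w+z$ and $Gz=0$,
\[
  -i\norm w^2=w^*[D,G]w=(\bar\zeta-\zeta)\,w^*Gw
  =-2i\,(\im\zeta)\,w^*Gw .
\]
Since $w\ne0$ and $G\succeq0$, this forces $\im\zeta>0$.
Hence no $z_j$ vanishes, and $p=\im(E'/E)$ is a Poisson sum of order
$N$.

Near a node, $E(x_j+s)$ is the product of the constant $z_j$, the real
polynomial $\prod_{l\ne j}(x_j+s-x_l)$, and
\[
  1+s\sum_{l\ne j}\frac{z_l/z_j}{x_j-x_l+s}
  =1+i\lambda s-b_js^2+O(s^3),
  \qquad b_j=\sum_{l\ne j}\frac{z_l/z_j}{(x_j-x_l)^2}.
\]
The logarithmic derivative of the last factor is
$i\lambda+(\lambda^2-2b_j)s+O(s^2)$. Thus
\begin{equation}\label{eq:jet}
  p(x_j)=\lambda,\qquad p'(x_j)=-2\im b_j ,
\end{equation}
and the first of these relations proves (i).

\textit{Part~(ii).}
Since $\norm{H(x)}\ge1/|x_j-x_l|$ for $j\ne l$, the minimum defining
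$\mu_N$ is attained.
By scaling, a minimiser has $x_0=0$ and $x_N=1$.
The simple eigenvalue $\lambda$ depends smoothly on the nodes, and by
\eqref{eq:jet}
\[
  \frac{\partial\lambda}{\partial x_j}
  =z^*\frac{\partial(-iH)}{\partial x_j}z
  =-2\sum_{l\ne j}\frac{\im(\bar z_jz_l)}{(x_j-x_l)^2}
  =|z_j|^2p'(x_j).
\]
Call a configuration with $x_0=0$ and $x_N=1$ \emph{stationary} if these
derivatives vanish for $0<j<N$. A minimiser is stationary.

For a stationary configuration, $(\lambda-p(t))|E(t)|^2$ is a real
polynomial of degree $2N$ with positive leading coefficient.
It vanishes at $0$ and $1$, and to second order at the $N-1$ interior
nodes.
It is therefore a positive multiple of
\[
  t(t-1)\prod_{0<j<N}(t-x_j)^2 ,
\]
and so $p\ge\lambda$ on all of $[0,1]$.
On the other hand, \eqref{eq:weak} shows that the minimum over $[0,1]$
of any Poisson sum of order $N$ is at most $\mu_N$, and
$\mu_N\le\lambda$.
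This proves (ii).
It also shows that every stationary configuration is a minimiser.

\textit{Part~(iii).}
By (ii) and rescaling, $\mu_N$ is the greatest length of an interval on
which a Poisson sum of order $N$ can be at least $1$.
Placing two such intervals end to end gives superadditivity, and
$\int_\R p=\pi N$ gives $\mu_N<\pi N$.

Clearly $\mu_1=1$.
For the nodes $(0,t,1)$ one has $\norm H^2=1+t^{-2}+(1-t)^{-2}$, whose
minimum is $9$.
For the nodes $(0,\frac{1-a}2,\frac{1+a}2,1)$ with $0<a<1$, put
$R=16(1-a^2)^{-2}+a^{-2}$.
The squares of the entries of $H$ above the diagonal add up to
$(1+a^2)R$, and the Pfaffian is $aR$.
The squared singular values are therefore $R$ and $a^2R$.
The norm is invariant under reflection of the nodes about $\frac12$, so
a minimiser among symmetric configurations is stationary.
By Part~(ii) it is a global minimiser, and $s=a^2$ gives the stated
formula. \qed

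\subsection{Proof of Theorem~\ref{thm:capacity} and
Corollary~\ref{cor:count} (Head Capacity)}

\textit{Parts~(i) and (ii).}
Let $mN<d$ and $s>\delta_{mN}$.
Some interval of length $s$ contains $mN+1$ eigenvalues of $C$.
By Theorem~\ref{thm:dual}(ii), some Poisson sum of order $N$ is at least
$\mu_N/s$ on that interval.
Theorem~\ref{thm:phase} gives $\Lambda_k\le s/\mu_N$, and the upper
bounds follow on letting $s\downarrow\delta_{mN}$.

The lower bounds are trivial if $\delta_m=0$.
Otherwise use the motor \eqref{eq:motor}.
The nodes within a block are at least $\delta_m$ apart, so
$\|M^{(m)}\|\le\pi/\delta_m$ by \eqref{eq:mv}.
If $k\le d/2$, every block has size at most two, so
$\|M^{(m)}\|\le1/\delta_m$.
Both claims now follow from \eqref{eq:motorvalue}.

\textit{Part~(iii).}
Put $\lambda=\norm{H(c)}$ and $N=d-1$.
The motor $M^{(1)}=-H(c)$ shows that $\Lambda_{d-1}\ge1/\lambda$.
Theorem~\ref{thm:dual}(i) provides a Poisson sum of order $N$ with
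$p(C)=\lambda I$, and Theorem~\ref{thm:phase} gives the reverse
inequality.

Now let $\norm M\le\lambda$, and suppose that $B=[C,M]$ has
$\lambda_{d-1}(B)=1$.
Then equality holds throughout \eqref{eq:chain}.
As $B\succeq I$ on the invariant subspace $\mathcal S$, it follows that
$Bw_j=w_j$ for all $j$. Moreover $w_j=q_j(C)f$, where
\[
  f=\prod_l(C-\zeta_l)^{-1}v\ne0,\qquad
  q_j(t)=\prod_{l<j}(t-\bar\zeta_l)\prod_{l>j}(t-\zeta_l).
\]
The $q_j$ are linearly independent: in a vanishing combination,
evaluation at $\bar\zeta_1$ eliminates $q_1$, after which one divides by
$t-\bar\zeta_1$ and repeats.
So $B$ is the identity on $\{q(C)f:\deg q\le d-2\}$.

Work in an eigenbasis of $C$, in which $B$ has zero diagonal.
If $f$ had a zero coordinate, interpolation on its support would put a
coordinate vector in this subspace, giving a diagonal entry equal to
$1$.
Hence $f$ has no zero coordinate, and the subspace has dimension $d-1$.
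The real symmetric matrix $I-B$ thus has rank one and unit diagonal, so
it equals $\epsilon\epsilon^\top$ with $\epsilon\in\{\pm1\}^d$.
Since $B_{jl}=(c_j-c_l)M_{jl}$, this gives
$M_{jl}=\epsilon_j\epsilon_l/(c_l-c_j)$.
Conversely, each such matrix is conjugate to $M^{(1)}$ by
$\diag(\epsilon)$, which commutes with $C$.

\textit{The corollary.}
For $t>0$, the condition $\delta_{d-k}>t$ is equivalent to
$k\le d-\nu(t)$.
Combine this with Parts~(i) and (ii) and the criterion
$\sigma\Lambda_k>2\thetaw$. \qed

\subsection{Proof of Theorem~\ref{thm:stair} (Staircase Law)}

With $m=d-k$, the integer $N=\lceil k/m\rceil$ satisfies
$mN<d\le m(N+1)$.
Inequality \eqref{eq:stair} is trivial if $\spr(C)=0$.
Otherwise Theorem~\ref{thm:dual}(ii) provides a Poisson sum of order $N$
with $p(C)\succeq(\mu_N/\spr(C))I$, and Theorem~\ref{thm:phase} gives
\eqref{eq:stair}.

For equality, let $0=x_0<\dots<x_N=1$ attain $\mu_N$, and let $C$ be
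diagonal with $c_j=x_{\lfloor(j-1)/m\rfloor}$ for $j=1,\dots,d$.
Then $\spr(C)=1$ and $\delta_m>0$.
Every block of $M^{(m)}$ is a principal submatrix of $-H(x)$, and the
block containing the index $1$ is the whole matrix.
Hence $\|M^{(m)}\|=\mu_N$, and \eqref{eq:motorvalue} gives equality.

It follows that $k$ or more heads are possible at gain at most $g$ if
and only if $\mu_{\lceil k/(d-k)\rceil}<g$.
Since $\mu_N$ is increasing, this means $k/(d-k)\le n(g)$, which is
\eqref{eq:kmax}. \qed

\section{Proof of Theorem~\ref{thm:asym} (Critical Gains)}
\label{app:asym}

Let $P(u,y)=y/(\pi(u^2+y^2))$.
A \emph{normalised sum} of order $N$ is a function
$\rho(t)=\sum_{j=1}^NP(t-a_j,y_j)$, and its integral is $N$.
By Theorem~\ref{thm:dual}(ii), $\mu_N/\pi$ is the greatest length of an
interval on which such a sum can be at least $1$.
The claim is that $N-\mu_N/\pi\sim\log^2N/(2\pi^2)$.

\subsection{Lower Bound on $\mu_N$}
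\label{app:lower}

\textit{Step~1 (One kernel per integer).}
For an integer $L\ge2$ and $1\le t\le L-1$, put
\[
  r(t)=\frac{t(L-t)}L,\qquad y(t)=1+\frac{\log r(t)}{2\pi},\qquad
  \rho_0(t)=\sum_{j=1}^{L-1}P(j-t,y(j)).
\]
The function $r$ is $1$-Lipschitz, lies between $\frac12\min(t,L-t)$ and
$\min(t,L-t)$, and satisfies $1/r(t)=1/t+1/(L-t)$.
In particular $r\ge\frac12$ and $y\ge\frac12$.
Fix $t$, and abbreviate $r=r(t)$, $y=y(t)$ and $u_j=j-t$.
All implied constants in this step are absolute.

First give every kernel the height $y$. The sum over all integers is
\[
  \sum_{j\in\mathbb Z}P(u_j,y)
  =\frac{\sinh2\pi y}{\cosh2\pi y-\cos2\pi t}
  \ge1-2e^{-2\pi y}\ge1-\frac1r .
\]
The terms with $j\le0$ or $j\ge L$ contribute at most
\[
  \frac y\pi\Bigl(\frac1r+\frac1{r^2}\Bigr)
  =\frac{\log r}{2\pi^2r}+O(1/r).
\]

Next, restoring the heights $y(j)$ changes the sum by $O(1/r)$.
To see this, note that $\pi P(u,y)=\im(u-iy)^{-1}$.
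For heights at least $\frac12$, the partial derivatives of $P$ of order
$q\le2$ are therefore $O((1+|u|)^{-q-1})$.

A term with $|u_j|>r/2$ changes by $O(|\log(r(j)/r)|/u_j^2)$.
If $r(j)\ge r$, the logarithm is at most $\log(1+|u_j|/r)$, and these
terms add up to $O(1/r)$.
If $r(j)<r$, then $l=\min(j,L-j)<2r$ and the logarithm has modulus at
most $\log(2r/l)$.
These terms add up to
$O\bigl(r^{-2}\sum_{1\le l<2r}\log(2r/l)\bigr)=O(1/r)$.

The integers with $|u_j|\le r/2$ all lie in $[1,L-1]$, and there are
$O(r)$ of them.
Between $t$ and any of them, $y'=O(1/r)$ and $y''=O(1/r^2)$.
By Taylor's formula, the corresponding term changes by
\[
  y'(t)F(u_j)+O(1/r^2),\qquad F(u)=u\,\partial_yP(u,y).
\]
The function $F$ is odd, and its supremum and total variation are
$O(1)$.
Its sum over these $u_j$ thus differs by $O(1)$ from
$\int_{-r/2}^{r/2}F=0$.
The total change is again $O(1/r)$.

Altogether, for an absolute constant $b>0$,
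\begin{equation}\label{eq:deficit}
  \rho_0(t)\ge1-f(t)-f(L-t)\quad\text{on }[1,L-1],
  \qquad f(t)=\frac1t\Bigl(\frac{\log t}{2\pi^2}+b\Bigr).
\end{equation}

\textit{Step~2 (Filling the deficit).}
Fix $\varepsilon>0$ and let $\psi(t)=1/((1+\varepsilon)\,t\log2)$.
Since $\int_1^2\psi<1$, some continuous, compactly supported probability
density strictly exceeds $\psi$ on $[1,2]$.
So does its convolution with $P(\cdot,y)$ for small $y$.
The inequality persists when the density is replaced by $q$ equal point
masses at its quantiles, for $q=q(\varepsilon)$ large.
This produces a normalised sum of order $q$ that is at least $q\psi$ on
$[1,2]$.
By rescaling, the same is possible on every interval $[2^l,2^{l+1}]$.

On that interval, $tf(t)\le\alpha_l:=(l+1)\log2/(2\pi^2)+b$.
Taking $\lceil(1+\varepsilon)\alpha_l\log2/q\rceil$ copies gives a
normalised sum that dominates $f$ there and has order at most
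$(1+\varepsilon)\alpha_l\log2+q$.
Add these sums for $0\le l\le\log_2L$, together with their reflections
about $L/2$, to $\rho_0$.
By \eqref{eq:deficit}, the result is at least $1$ on $[1,L-1]$.
Its order is at most
\[
  L+(1+\varepsilon)\frac{\log^2L}{2\pi^2}+O_\varepsilon(\log L).
\]
For $L=\lfloor N-(1+2\varepsilon)\log^2N/(2\pi^2)\rfloor$ and $N$ large,
this is at most $N$, so $\mu_N/\pi\ge L-2$.
Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:half}
  N-\frac{\mu_N}\pi\le(1+o(1))\frac{\log^2N}{2\pi^2}.
\end{equation}

\subsection{Upper Bound on $\mu_N$}

Now let $L=\mu_N/\pi$, and let $\rho$ be a normalised sum of order $N$,
with points $\zeta_j$, that is at least $1$ on $[0,L]$.
The excess $\eta=\rho-\mathbf 1_{[0,L]}$ is non-negative and has
integral $\Delta=N-L$.
Put $\ell=\log^2N$.
By \eqref{eq:half}, $\Delta\le\ell$ for large $N$.

\textit{Step~1 (A small Blaschke product).}
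Define
\[
  \Phi(z)=\prod_{j=1}^N\frac{z-\zeta_j}{z-\bar\zeta_j},\qquad
  h=\frac{\Phi'}{2\pi i}-\Phi .
\]
Both functions are bounded and analytic in the upper half-plane, where
$|\Phi|\le1$.
On the real line, $|\Phi|=1$ and $\Phi'/\Phi=2\pi i\rho$, so
$|h|=|\rho-1|$.
Thus $|h|=\eta$ on $[0,L]$ and $|h|\le1+\eta$ elsewhere.
For $s\ge\ell$, the inequalities $\log u\le u$ and $\log(1+u)\le u$ give
\[
  \log|h|\le\mathbf 1_{[0,L]}\log\frac\ell s+\frac s\ell\,\eta
  \qquad\text{on }\R .
\]
Let $a+is$, with $s\ge\ell$, lie in the closed half-disc with diameter
$[0,L]$.
The Poisson kernel of this point gives mass at least $\frac12$ to
$[0,L]$ and is bounded by $1/(\pi s)$.
By subharmonicity,
\[
  \log|h(a+is)|\le\frac12\log\frac\ell s+\frac\Delta{\pi\ell},
  \qquad\text{so}\qquad|h(a+is)|\le3\sqrt{\ell/s}.
\]
Along vertical lines, $\partial_s\Phi(a+is)=-2\pi(\Phi+h)(a+is)$.
Let $a+iy$ lie on the bounding semicircle, with $y\ge2\ell$.
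Integrating from $s=y/2$ to $s=y$ gives
\begin{equation}\label{eq:small}
  |\Phi(a+iy)|\le e^{-\pi y}+3\sqrt{2\ell/y}\le6\sqrt{\ell/y}.
\end{equation}

\textit{Step~2 (Mass outside the interval).}
The map $z\mapsto z/(L-z)$ preserves the upper half-plane.
It sends $(0,L)$ to the positive real axis and the semicircle to the
positive imaginary axis.
Let $\omega_j$ be the image of $\zeta_j$, and let
$\vartheta_j\in(0,\pi)$ be its argument.
By conformal invariance of harmonic measure, the $j$th kernel of $\rho$
has mass $\vartheta_j/\pi$ outside $[0,L]$.
Hence $\sum_j\vartheta_j\le\pi\Delta$.

For a point $\omega$ of argument $\vartheta\in(0,\pi)$,
\[
  \int_0^\infty\log\left|\frac{i\tau-\bar\omega}{i\tau-\omega}\right|
  \frac{d\tau}\tau=\pi\min(\vartheta,\pi-\vartheta).
\]
Indeed, the integral does not depend on $|\omega|$, is continuous in
$\vartheta$, and tends to $0$ as $\vartheta\to0$.
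For $\vartheta\ne\pi/2$ its derivative is
\[
  \cos\vartheta\int_\R\frac{d\tau}{(\tau+\sin\vartheta)^2+\cos^2\vartheta}
  =\pi\operatorname{sign}\cos\vartheta .
\]
Parametrise the semicircle by $z(\tau)=iL\tau/(1+i\tau)$, the preimage of
$i\tau$.
The quantity $|z-\zeta|/|z-\bar\zeta|$ is invariant under the map, so
summing over $j$ gives
\begin{equation}\label{eq:green}
  \int_0^\infty\log\frac1{|\Phi(z(\tau))|}\,\frac{d\tau}\tau
  \le\pi^2\Delta .
\end{equation}

\textit{Step~3 (Comparison).}
One has $\im z(\tau)=L\tau/(1+\tau^2)\ge\frac L2e^{-|\log\tau|}$.
Put $T=\log(L/(72\ell))$, so that $T\sim\log N$.
For $|\log\tau|\le T$ the height of $z(\tau)$ is at least $36\ell$, and
\eqref{eq:small} gives
\[
  \log\frac1{|\Phi(z(\tau))|}\ge\frac12\bigl(T-|\log\tau|\bigr).
\]
For all other $\tau$ the left side is non-negative.
By \eqref{eq:green}, $\pi^2\Delta\ge T^2/2$, that is,
\[
  N-\frac{\mu_N}\pi\ge(1-o(1))\frac{\log^2N}{2\pi^2}.
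\]
Together with \eqref{eq:half}, this proves the theorem. \qed

\end{document}
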